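# The Spiral Optimization Algorithm: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tamura and Yasuda stated that, under their conditions on the rotation matrix, step rate, and initial points, the centers of the spiral optimization (SPO) algorithm have a stationary cluster point for every continuously differentiable objective with a compact initial level set. We show that this statement is false, so it has no proof at full strength. There is a smooth counterexample for every dimension $n\ge2$ and every number $m\ge3$ of search points. We give a short elementary proof of the statement when the spiral directions generate a discrete group, which covers $m=2$ and all rational data. The same proof needs no extra hypothesis if the algorithm is changed to require sufficient decrease. A separate argument proves the statement for the unchanged algorithm, with any admissible initial points, when the objective is real-analytic.**

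***Index Terms*—Convergence, counterexample, direct search, spiral optimization (SPO) algorithm, stationary point.**

## I. Introduction

The spiral optimization (SPO) algorithm of Tamura and Yasuda [1] minimizes a function without derivatives. It keeps $m$ search points and repeatedly rotates and contracts them about the best point found so far, called the center. In [2, Theorem 2], its authors gave conditions intended to ensure that the gradient tends to zero along a subsequence of centers.

Their analysis belongs to the theory of direct search. Torczon [3] proved convergence of pattern search by confining the iterates to lattices, which forces the step size to shrink. Audet and Dennis [4] shortened the stationarity argument by taking limits along unsuccessful iterations. Requiring sufficient decrease is a standard alternative to the lattice; see the survey [5]. Audet [6] showed by examples that rationality assumptions in pattern search cannot simply be dropped. This literature divides a convergence proof into two points.

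- Point 1: If the step contracts infinitely often, some cluster point is stationary.
- Point 2: The step does contract infinitely often.

The argument in [2], the only one we know for the SPO algorithm, uses a uniform angle bound, five lemmas, and a uniform descent proposition. We prove Point 1 from one identity and one passage to the limit. The limiting argument is that of [4], adapted to trial points that are spread over $2n$ iterations with varying step sizes. No angle, condition-number, or uniform-continuity estimate is needed.

Point 2 is false under the hypotheses of [2], and so is the convergence theorem. **We therefore prove a corrected theorem and disprove the published one.** When the lattice reasoning of [2] and [3] is valid, or when sufficient decrease is imposed as in [5], Point 2 takes a few lines. We also prove it for real-analytic objectives, where neither device is needed. To our knowledge, the analytic case and the counterexample are new. The counterexample was suggested by Katznelson's $\alpha\beta$-sets [7], [8], in which a walk with finitely many allowed steps has a thin closure, but it uses no result about them.

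Section II defines the algorithm, and Section III states the two theorems. Section IV proves Point 1, and Section V completes the convergence proof. Section VI constructs and verifies the counterexample. Appendix A states the classical results used in the analytic case.

Throughout, $\|\cdot\|$ is the Euclidean norm, $I_n$ is the identity matrix, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. "Smooth" means $C^\infty$. The algorithm runs in exact arithmetic without termination.

## II. Definition of the SPO Algorithm

### A. Conditions

Let $n,m\ge2$ and $f:\mathbb R^n\to\mathbb R$. The data are a rate $h\in(0,1)$, an orthogonal matrix $R$, and initial points $x_1(0),\dots,x_m(0)$ with distinct objective values. In [2], $R$ is written as a product of plane rotations, up to sign. Put
$$d_{i,j}=x_i(0)-x_j(0).$$
The following conditions are those of [2].

*Condition 1:* $R^{2n}=I_n$, and for each $\ell\in\{0,\dots,2n-1\}$ exactly one $\ell'$ in that range satisfies $R^{\ell'}=-R^\ell$.

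*Condition 2:* For each $j$ there is an $i$ such that the vectors $R^\ell d_{i,j}$, $0\le \ell<2n$, span $\mathbb R^n$.

The *spiral directions* are the elements of the finite set
$$\mathbb D=\{R^\ell d_{i,j}: 0\le\ell<2n,\ 1\le i,j\le m\}.$$

### B. Algorithm

We include a parameter $\varepsilon\ge0$. The choice $\varepsilon=0$ gives exactly Algorithm 2 of [2], whose Condition 3 is Step 2 below.

**Algorithm 1**

Step 1. Let $x^\star(0)$ be the best initial point, and set $k=k^\star=0$.

Step 2. Set $r(k)=1$ if $k<k^\star+2n$, and $r(k)=h$ otherwise. Write $\gamma(k)=r(0)\cdots r(k)$.

Step 3. For each $i$, set
$$x_i(k+1)=x^\star(k)+r(k)R\,(x_i(k)-x^\star(k)).$$

Step 4. Let $b$ be the least index minimizing $f(x_i(k+1))$. Call iteration $k$ *successful* if
$$f(x_b(k+1))<f(x^\star(k))-\varepsilon\gamma(k)^2.$$
In that case set $x^\star(k+1)=x_b(k+1)$ and $k^\star=k+1$. Otherwise set $x^\star(k+1)=x^\star(k)$.

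Step 5. Increase $k$ by one and go to Step 2.

## III. Corrected Convergence Theorem

### A. The Published Statement

*Assumption A:* The set $\mathbb L=\{x: f(x)\le\max_i f(x_i(0))\}$ is compact, and $f$ is continuously differentiable on a neighborhood of $\mathbb L$.

Theorem 2 of [2] asserts that, for $\varepsilon=0$, Conditions 1 and 2 and Assumption A imply
$$\liminf_{k\to\infty}\|\nabla f(x^\star(k))\|=0. \tag{1}$$

The gap is in the proof of [2, Lemma 4], which treats the set of integer combinations of $\mathbb D$ as discrete. A finitely generated subgroup of $\mathbb R^n$ need not be discrete. For example, $e_1$ and $e_1/\sqrt2$ generate a dense subgroup of a line.

### B. Main Theorems

*Theorem 1:* Suppose that Conditions 1 and 2 and Assumption A hold. Then Algorithm 1 satisfies (1) in each of the following cases.

(a) The additive group generated by $\mathbb D$ is discrete. This holds whenever $m=2$, and whenever $R$ and all $d_{i,j}$ have rational entries.

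(b) $\varepsilon>0$.

(c) $f$ is real-analytic on a neighborhood of $\mathbb L$.

The proof is in Sections IV and V. Cases (a) and (c) apply to the unchanged algorithm, and (a) is the hypothesis used tacitly in [2]. Case (c) covers all five test functions of [2].

The next theorem uses the matrix recommended in [2, eq. (40)], namely
$$Re_\nu=e_{\nu+1}\quad(\nu<n),\qquad Re_n=-e_1. \tag{2}$$
This matrix has order $2n$ and satisfies $R^n=-I_n$, so Condition 1 holds.

*Theorem 2:* Let $n\ge2$, $m\ge3$, and $\varepsilon=0$, and let $R$ be given by (2). There are a smooth function $f$ with $f(x)\to\infty$ as $\|x\|\to\infty$, and initial points with distinct values satisfying Condition 2, such that for every $h\in(0,1)$,
$$r(k)=1\quad\text{and}\quad\|\nabla f(x^\star(k))\|\ge1\qquad\text{for all }k.$$

The proof is in Section VI. Such an $f$ satisfies Assumption A, so Theorem 2 disproves both Lemma 4 and Theorem 2 of [2].

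## IV. Analysis of Dynamics

Step 3 leaves the center fixed, so the center is always a search point. Write $x^\star(k)=x_{p(k)}(k)$, where the index $p(k)$ changes only after a success. Step 3 also multiplies every difference of search points by $r(k)R$. Hence
$$x_i(k+1)=x^\star(k)+\gamma(k)R^{k+1}d_{i,p(k)}. \tag{3}$$

The following lemma is Point 1.

*Lemma 1:* Under Conditions 1 and 2 and Assumption A, if $r(k)=h$ infinitely often, then (1) holds.

*Proof:* We have $\gamma(k)\to0$, and all centers lie in $\mathbb L$. Among the indices $k$ with $r(k)=h$, choose a subsequence along which $p(k)=p$ is constant and $x^\star(k)\to\bar x\in\mathbb L$.

Fix any $v=R^\ell d_{i,p}$. For $k$ in the subsequence, the iterations $k-2n,\dots,k-1$ were all unsuccessful. One of them, say $s$, has $R^{s+1}=R^\ell$. By (3) and Step 4,
$$\frac{f(x^\star(k)+\gamma(s)v)-f(x^\star(k))}{\gamma(s)}\ge-\varepsilon\gamma(s).$$
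Since $f$ is continuously differentiable near $\bar x$, the mean value theorem gives $\nabla f(\bar x)^\top v\ge0$ in the limit. These vectors $v$ are closed under negation by Condition 1 and span $\mathbb R^n$ by Condition 2. Thus $\nabla f(\bar x)=0$, which gives (1). ■

## V. Proof of Convergence

### A. Discrete Directions and Sufficient Decrease

*Proof of Theorem 1:* By Lemma 1, it suffices to rule out that $r(k)=1$ for all large $k$. In that event $\gamma(k)$ is eventually a constant $\bar\gamma>0$, and Step 2 implies that there are infinitely many successes. From some time on, the successive distinct centers form an infinite sequence with
$$y_j\in\mathbb L,\qquad y_{j+1}-y_j\in\bar\gamma\,\mathbb D,\qquad f(y_{j+1})<f(y_j)-\varepsilon\bar\gamma^2. \tag{4}$$

In case (a), the $y_j$ are distinct points of a bounded part of a translate of a discrete group. Such a set is finite, a contradiction. In case (b), $f(y_j)\to-\infty$, although $f$ is bounded on $\mathbb L$. Case (c) is excluded by Lemma 2 below.

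It remains to check the two instances of (a). For rational data, $\mathbb D\subset N^{-1}\mathbb Z^n$ for a common denominator $N$. For $m=2$, the set $\mathbb D\setminus\{0\}=\{R^\ell d_{1,2}:0\le\ell<2n\}$ has at most $2n$ elements, is symmetric, and spans $\mathbb R^n$. It therefore consists of a basis and its negatives, and generates a lattice. ■

Cases (a) and (b) are now completely proved.

### B. Real-Analytic Objectives

The next lemma is needed only for case (c). It reduces infinitely many analytic functions to finitely many generators, a device familiar from the Bautin ideal in the study of limit cycles [9].

*Lemma 2:* Let $f$ be real-analytic near a compact set $\mathbb L$. There is no infinite sequence $(y_j)$ in $\mathbb L$ whose steps $y_{j+1}-y_j$ lie in a finite set and whose values $f(y_j)$ strictly decrease.

*Proof:* Suppose that $(y_j)$ is such a sequence.

Step 1: The closure of the set of its shifts $(y_{s+k})_{k\ge0}$ in the product space $\mathbb L^{\mathbb N}$ is compact, metrizable, and mapped into itself by the shift. By Birkhoff's theorem it contains a recurrent sequence $(z_k)$. In particular, $z_q\to z_0$ as $q\to\infty$ in some infinite set $Q$.

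Choose $s_i$ with $y_{s_i+k}\to z_k$ for every $k$, and put $u_i=y_{s_i}-z_0$, so that $u_i\to0$. A convergent sequence in a finite set is eventually constant. Applying this to the steps gives $y_{s_i+k}=z_k+u_i$ for each fixed $k$ and all large $i$. Hence the functions
$$g_k(u)=f(z_k+u)-f(z_{k+1}+u),$$
which are analytic near $0$, satisfy
$$g_k(u_i)>0\quad\text{for each fixed $k$ and all large $i$.} \tag{5}$$

Step 2: Let $\mathcal O$ be the ring of real-analytic germs at $0$, and let $\mathfrak m$ be the ideal of germs vanishing at $0$. Since $\mathcal O$ is Noetherian, the ideal $J$ generated by all the $g_k$ is generated by $g_0,\dots,g_N$ for some $N$. By the Artin–Rees lemma, $J\cap\mathfrak m^\nu\subset\mathfrak mJ$ for some $\nu$. Consider
$$H_q(u)=\sum_{k<q}g_k(u)=f(z_0+u)-f(z_q+u).$$

Every Taylor coefficient of $H_q$ tends to zero along $Q$. So does the class of $H_q$ in the finite-dimensional space $\mathcal O/(\mathfrak mJ+\mathfrak m^\nu)$. Since $H_q\in J$, this class lies in the real span of the classes of $g_0,\dots,g_N$, and its coefficients can be chosen to tend to zero. Thus, for some $q>N$, there are real numbers $\lambda_k<1$ with
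$$H_q-\sum_{k\le N}\lambda_kg_k\in J\cap(\mathfrak mJ+\mathfrak m^\nu)=\mathfrak mJ.$$
Equivalently, $H_q=\sum_{k\le N}c_kg_k$ for germs $c_k$ with $c_k(0)=\lambda_k<1$. For large $i$, (5) now gives
$$H_q(u_i)\ge\sum_{k\le N}g_k(u_i)>\sum_{k\le N}c_k(u_i)g_k(u_i)=H_q(u_i),$$
a contradiction. ■

## VI. Settings and Verification of the Counterexample

We construct a bounded planar walk that approaches the coordinate axes without touching them. We then construct an objective for which every point of the walk has a better trial point, and every better trial point lies on the walk.

### A. Setting of the Walk

Put
$$\alpha=1/\sqrt2,\qquad \rho=1/20,\qquad \mathbb M=\mathbb Z+\alpha\mathbb Z.$$
Then $\alpha<3/4$ and $0\notin\rho+\mathbb M$.

A point $(\xi,\eta)\in(\rho+\mathbb M)^2$ has *label* $a\in\{0,\alpha,1\}$ if $\xi+\eta-2\rho\in a+2\mathbb M$. The three labels are incongruent modulo $2\mathbb M$, so a point has at most one. The *neighbors* of a point $z$ with label $a$ are
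$$z\pm(a'-a)e_\nu,\qquad a'\in\{0,\alpha,1\}\setminus\{a\},\quad \nu=1,2. \tag{6}$$
The neighbor in (6) has label $a'$. Its distance from $z$ is $1-\alpha$, $\alpha$, or $1$, and so exceeds $1/4$.

On $[0,2+2\alpha)$ define
$$T(u)=\begin{cases}u+2,&u<2\alpha,\\ u-2\alpha,&u\ge2\alpha.\end{cases}$$
This is an irrational rotation of a circle of length $2+2\alpha$. The forward orbit of $\rho$ is therefore dense. It lies in $\rho+2\mathbb M$, so it avoids $0$. Let $t_0=\rho$, and let $t_{j+1}$ be the first term of the orbit smaller than $t_j$. Then $t_j$ decreases to $0$.

For $j\ge1$, let $U_j$ be the part of the orbit from $t_{j-1}$ to $t_{j+1}$, with the arithmetic mean inserted between each two consecutive terms. An inserted term is $u+1$, or $u-\alpha$ with $u\ge2\alpha$, and so is at least $\alpha$. Hence
$$\text{all terms of $U_j$ are positive, and all but the last are at least $t_j$.} \tag{7}$$

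The walk $z_0,z_1,\dots$ runs through stages $j=1,2,\dots$, as follows.

1) For odd $j$, it visits $(u,t_j)$ as $u$ runs through $U_j$.
2) For even $j$, it visits $(t_j,1+t_{j-1})$, then $(t_j,2+u)$ as $u$ runs through $U_j$, and then $(t_j,1+t_{j+1})$.

We add $(t_0+\alpha,t_1)$ at the beginning of stage 1. Thus
$$z_0=(t_0+\alpha,t_1),\qquad z_1=(t_0,t_1),\qquad z_2=(t_0+1,t_1).$$
Let $\mathbb S$ be the set of points of the walk. It is a bounded subset of $(\rho+\mathbb M)^2$.

Along the walk, label $0$ alternates with a nonzero label $a$. The steps into and out of a point with label $a\ne0$ are parallel to an axis and have length $a$. So $z_{k+1}$ is always a neighbor of $z_k$.

Each stage is finite and $t_j\to0$, so every cluster point of the walk has a zero coordinate. Therefore
$$\text{no point of $(\rho+\mathbb M)^2$ is a cluster point of $(z_k)$.} \tag{8}$$
In particular, each point of $\mathbb S$ has a last visit.

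### B. Setting of the Objective Function

Let $\psi(s)=(1+20s)^2$. This function increases on $[0,\infty)$, and
$$\psi(t_j)\le4,\qquad \psi'(t_j)\ge40,\qquad \psi(s)\ge9\ \text{ for }|s|\ge1/5. \tag{9}$$
Choose a smooth $\kappa:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,4/5]$ and to $1$ on $[1,\infty)$. Define
$$F(\xi,\eta)=(1-\kappa(\eta))\,\psi(\eta)+\kappa(\eta)\,\psi(\xi).$$

*Lemma 3:* If $z$ belongs to stage $j$, then $F(z)=\psi(t_j)$ and $\|\nabla F(z)\|\ge40$. Every neighbor $z'\notin\mathbb S$ of $z$ satisfies $F(z')\ge F(z)$.

*Proof:* Near $z$, the function $F$ equals $\psi(\eta)$ if $j$ is odd and $\psi(\xi)$ if $j$ is even. This proves the first assertion. Let $\delta\in\{1-\alpha,\alpha,1\}$ be the distance to a neighbor. Since $|t_j\pm\delta|\ge1/5$, (9) gives $\psi(t_j\pm\delta)>\psi(t_j)$.

Suppose that $j$ is odd and $z=(u,t_j)$. Horizontal neighbors have value $\psi(t_j)$. A vertical neighbor other than $(u,t_j+1)$ has height at most $\rho+\alpha<4/5$, so its value is $\psi(t_j\pm\delta)$. The point $(u,t_j+1)$ has value $\psi(u)$. By (7), this is at least $\psi(t_j)$ unless $z$ ends the stage. In that case $(u,t_j+1)$ begins the next stage and lies in $\mathbb S$.

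Suppose that $j$ is even and $z=(t_j,\eta)$, so that $\eta>1$. Horizontal neighbors have value $\psi(t_j\pm\delta)$. At a vertical neighbor $(t_j,\eta')$ with $\eta'>1/4$, the value is a convex combination of $\psi(t_j)$ and the larger number $\psi(\eta')$. The only remaining possibility is $\eta'=\eta-1$ with $\eta<2$. Then the neighbor is $(t_j,t_{j-1})$ or $(t_j,t_{j+1})$, and both lie in $\mathbb S$. ■

The function $F$ is nonincreasing along the walk. A perturbation now breaks its ties.

*Lemma 4:* There is a smooth $G:\mathbb R^2\to[0,\infty)$, injective on $\mathbb S$, such that every $z\in\mathbb S$ has the following properties.

1) $\|\nabla G(z)\|\ge1$.
2) Some neighbor $z'$ of $z$ satisfies $G(z')<G(z)$.
3) Every such neighbor lies in $\mathbb S$.

*Proof:* Let $\mathbb T_k=\{z_l:l>k\}$. Let $\mathbb E_k$ consist of $z_0,\dots,z_k$ and their neighbors, with the points of $\mathbb T_k$ removed. By (8), the finite set $\mathbb E_k$ is disjoint from the closure of $\mathbb T_k$. Choose a smooth, compactly supported $\beta_k:\mathbb R^2\to[0,1]$ equal to $1$ on $\mathbb E_k$ and to $0$ on $\mathbb T_k$.

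Choose $w_k>0$ so small that $w_k\beta_k$ and all its partial derivatives of order at most $k+1$ are bounded in absolute value by $2^{-k}$. Then
$$\varphi=\sum_{k\ge0}w_k\beta_k$$
is smooth and nonnegative, and $\|\nabla\varphi\|\le3$. Put $G=F+\varphi$. Property 1) follows from Lemma 3.

Write $W_k=\sum_{l\ge k}w_l$, a strictly decreasing sequence. If $z$ is last visited at time $k$, then $\beta_l(z)=0$ for $l<k$ and $\beta_l(z)=1$ for $l\ge k$. Thus $\varphi(z)=W_k$. Of two points of $\mathbb S$, the one with the later last visit therefore has the smaller value of $G$. This proves injectivity, and it proves 2) with $z'=z_{k+1}$.

A neighbor $z'\notin\mathbb S$ of $z$ lies in $\mathbb E_l$ for all $l\ge k$. Hence $\varphi(z')\ge W_k=\varphi(z)$. Together with Lemma 3, this proves 3). ■

### C. Verification

*Proof of Theorem 2:* Identify $\mathbb R^2$ with the span of $e_1,e_2$ in $\mathbb R^n$. Choose a smooth $\chi\ge0$ that vanishes on an open ball containing $\mathbb S$ and tends to infinity as $\|x\|\to\infty$. Set
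$$f(x)=G(e_1^\top x,\,e_2^\top x)+\chi(x).$$
Then $f$ is smooth, tends to infinity, and satisfies $\|\nabla f\|\ge1$ on $\mathbb S$.

Take $x_i(0)=z_1+a_ie_1$, where $(a_1,a_2,a_3)=(0,\alpha,1)$. The first three initial points are $z_1,z_0,z_2$. They have distinct values and have labels $a_1,a_2,a_3$, respectively. If $m>3$, choose $a_4,\dots,a_m>1$ successively so large that $f(x_i(0))$ exceeds all preceding initial values and
$$f(z+v)>\sup_{\mathbb S}f\qquad\text{whenever } z\in\mathbb S,\ \|v\|\ge a_i-1. \tag{10}$$
Over any $2n$ consecutive values of $\ell$, the vector $R^\ell e_1$ runs through $\pm e_1,\dots,\pm e_n$. In particular, Condition 2 holds.

We claim that, initially and after each success, the center $z$ lies in $\mathbb S$, its index $p$ is at most $3$, its label is $a_p$, and no contraction has occurred. This is true initially.

Suppose that it is true at some such time. Until the next success, and for up to $2n$ iterations, Step 2 keeps $\gamma=1$. By (3), the trial points in these iterations are
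$$z+(a_i-a_p)R^{k+1}e_1.$$
Those with $i>3$ are worse than $z$ by (10). Those displaced along $\pm e_\nu$ with $\nu\ge3$ are no better than $z$, because $G$ is unchanged and $\chi\ge0=\chi(z)$. Each remaining trial point is $z$ itself or a neighbor with label $a_i$. By property 3) of Lemma 4, an accepted point thus lies in $\mathbb S$ and has the label belonging to its index.

If all $2n$ iterations failed, every neighbor (6) would have been tried without improvement. This is impossible, since Lemma 4 provides a better neighbor in $\mathbb S$, where $f=G$. So a success occurs before any contraction, and the claim follows by induction.

Consequently $r(k)=1$ and $x^\star(k)\in\mathbb S$ for all $k$, which proves the theorem. ■

## VII. Conclusion

Under the hypotheses of [2] alone, stationarity of some cluster point is guaranteed for two search points, and it can fail for any larger number. The only obstruction is an endless run of successes at a fixed step size. Once that is excluded, one limit along unsuccessful iterations gives convergence in the sense of (1). Rational data, a sufficient-decrease test, or a real-analytic objective each exclude it.

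## Appendix A

The following results are used only in Lemma 2.

*Birkhoff's Recurrence Theorem [10]:* If $\sigma$ is a continuous map of a nonempty compact metric space into itself, then there are a point $z$ and integers $q_i\to\infty$ with $\sigma^{q_i}(z)\to z$.

*Noetherian Property [11]:* Every ideal in the ring of convergent real power series in $n$ variables is finitely generated.

*Artin–Rees Lemma, Special Case [12, Ch. 10]:* If $J$ and $\mathfrak m$ are ideals of a commutative Noetherian ring, then $J\cap\mathfrak m^\nu\subset\mathfrak mJ$ for some $\nu\ge1$.
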